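\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bt}{\mathbf{t}}

\title{Deconfounder Optimality by Averaging:\\ A Short Proof for Attribution Projection Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Deconfounder Optimality, the key theorem of Amin's Attribution Projection Calculus (AP-Calculus). The theorem consists of an identity and of the assertion that choosing the deconfounder of a label maximizes the probability of that label. We obtain both from one equation, on arbitrary state spaces, by integrating the chosen node last instead of first. This removes the two informal steps of the original argument. The original definition of a deconfounder leaves its arguments unspecified. We read it as a comparison of largest conditional probabilities, and this condition turns out to be necessary as well as sufficient for the node to be the unique best choice. We also verify a precise version of the companion theorem on network architectures.
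\end{abstract}

\section{Introduction}
\label{sec:intro}

When a classifier passes its input through several intermediate representations, it is natural to ask which of them has the most control over a given prediction. Amin \cite{amin} studies this question for Bayesian networks in which a source feeds $m$ intermediate nodes, one for each label, and these feed a destination. The node $x_l$ is called the deconfounder of label $l$, and the others are called its confounders.

The Deconfounder Optimality theorem \cite[Theorem 1]{amin} says that this assignment of roles maximizes the marginal probability of $l$, where the maximization is over the conditional distribution of the chosen node. Its detailed proof optimizes $X_l$ separately for each configuration of the other nodes, and must then argue that their influence can be designed away.

Our proof averages over the other nodes before optimizing. The marginal probability becomes the mean of one fixed function, and the largest possible mean of a function is its largest value. This gives:
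\begin{itemize}
\item the identity displayed in the theorem, with no deconfounder hypothesis;
\item the exact optimal value for every choice of node;
\item the optimality of the deconfounder, together with its converse.
\end{itemize}
No axiom or theorem of AP-Calculus is used.

Section \ref{sec:background} credits earlier work and Section \ref{sec:model} fixes the model. The proof is in Section \ref{sec:main}. Section \ref{sec:verification} checks the strength of the statement, Section \ref{sec:comparison} compares the proofs, and Section \ref{sec:conclusion} concludes.

\section{Background and Related Work}
\label{sec:background}

\subsection{Deconfounders in AP-Calculus}

The only earlier arguments for the theorem that we know are those in Section 4.3 and Appendix B of \cite{amin}. We keep their first step, which is marginalization. The idea of concentrating the distribution of $X_l$ on its best values also appears in that appendix. The word ``deconfounder'' has a different meaning here from the one in Wang and Blei \cite{wang}. In Pearl's terminology \cite{pearl}, all the intermediate nodes are mediators.

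\subsection{Optimizing One Conditional Distribution}

The averaging principle is standard, and we claim no novelty for it. Sensitivity analysis relies on the linearity of a joint probability in one conditional probability table \cite{chan}. Cooper \cite{cooper} reduces a single decision to maximizing a conditional probability. Closest to our argument is Lemma 1 of Nilsson and Lauritzen \cite{nilsson}: in a finite influence diagram, a policy is optimal, with the other policies fixed, exactly when it is supported on the best actions after the remaining variables are summed out.

With its input fixed, our network is the parallel graph of Lattimore, Lattimore and Reid \cite{lattimore}, who use the fact that setting one node and observing it have the same effect on the outcome. Our contribution is to apply these ideas to Amin's theorem. We prove what we need directly.

\section{Network Architecture and Problem Formulation}
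\label{sec:model}

\subsection{Bayesian Network Structure}

The graph has edges $s\to x_j\to d$ for $j=1,\dots,m$. Its variables are the input $\bS$, the intermediate variables $\bX=(X_1,\dots,X_m)$, and the output $\bD=(D_1,\dots,D_m)$, where $D_l=1$ signals label $l$. The state spaces are arbitrary measurable spaces. The network is specified by probability kernels, with joint law
\begin{equation}
\label{eq:model}
P(\bS,\bX,\bD)=P(\bS)\,P(\bD\mid\bX)\prod_{j=1}^m P(X_j\mid\bS).
\end{equation}

Fix an input $\bt$ and a label $l$. Write
\[
P_j=P(X_j\mid\bS=\bt),\qquad f(a_1,\dots,a_m)=P\bigl(D_l=1\mid\bX=(a_1,\dots,a_m)\bigr).
\]
Conditional probabilities are always the versions supplied by \eqref{eq:model}, including at values of probability zero. In particular, since the $X_j$ are independent given $\bS$,
\begin{equation}
\label{eq:g}
g_j(a_j):=P(D_l=1\mid X_j=a_j,\bS=\bt)=\int f(a_1,\dots,a_m)\prod_{k\ne j}P_k(da_k).
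\end{equation}

\subsection{Problem Formulation}

In the optimization problem of \cite[Theorem 1]{amin}, the distribution of the node treated as the deconfounder varies while the rest of the network stays fixed. Giving this role to $x_j$ therefore achieves the value
\[
V_j=\sup_{P(X_j\mid\bS)}P(D_l=1\mid\bS=\bt).
\]
The problem is to decide which node has the largest value. We write suprema so that attainment need not be assumed. For finite state spaces, each $V_j$ is a maximum.

\section{Optimality by Averaging}
\label{sec:main}

\subsection{Core Definition}

Definition 4.1 of \cite{amin} asks that $x_l$ maximize the conditional probability of the label, and writes this as $P(D_l=1\mid X_l,\bS)>P(D_l=1\mid X_j,\bS)$ for $j\neq l$. It does not say at which values of $X_l$ and $X_j$ the two sides are evaluated. We compare their largest values, and treat other readings in Section \ref{sec:readings}.

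\begin{definition}[Deconfounder]
\label{def:dec}
At input $\bt$, the node $x_l$ is the deconfounder of label $l$ if $\sup g_l>\sup g_j$ for all $j\ne l$.
\end{definition}

\subsection{Deconfounder Analysis}

Part (a) below is the identity displayed in \cite[Theorem 1]{amin}. Part (b) contains the assertion that the theorem makes in words.

\begin{theorem}[Deconfounder Optimality]
\label{thm:main}
For every network \eqref{eq:model}, input $\bt$ and label $l$, the following hold.
\begin{enumerate}
\item[(a)] As $P(X_l\mid\bS)$ ranges over any nonempty family of kernels,
\[
\sup_{P(X_l\mid\bS)}P(D_l=1\mid\bS=\bt)=\sup_{P(X_l\mid\bS)}\int f\,dP_l\prod_{j\ne l}dP_j,
\]
and the two sides have the same maximizers.
\item[(b)] $V_j=\sup g_j$ for every $j$. Hence $x_l$ is the deconfounder of $l$ if and only if $V_l>V_j$ for all $j\ne l$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $j$ and let $P_j$ be arbitrary. Set $\bS=\bt$ in \eqref{eq:model} and integrate, taking $X_j$ last, as Fubini's theorem permits since $0\le f\le1$:
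\begin{equation}
\label{eq:average}
P(D_l=1\mid\bS=\bt)=\int f\prod_{k=1}^m dP_k=\int g_j\,dP_j.
\end{equation}
The first equality shows that both sides of (a) optimize the same function. By \eqref{eq:g}, $g_j$ does not depend on $P_j$. The last integral is at most $\sup g_j$, and it equals $g_j(a)$ when $P_j$ is the point mass at $a$. Thus $V_j=\sup g_j$, which is (b).
\end{proof}

The proof also supplies an optimizer. Whenever $g_l$ has a maximizing point, the point mass there attains $V_l$.

\subsection{Comparison with Alternative Architectures}

A companion result \cite[Theorem 4]{amin}, independent of the one above, ranks \eqref{eq:model} ahead of two other graphs. Both have the edges $s\to d$, $a\to d$ and $b\to d$. The junction structure adds $a\to s$ and $b\to s$, and the common cause structure adds $s\to a$ and $s\to b$. No formal criterion is given there, but the argument objects to confounding in the first graph and to information leakage in the second. The following formalization of these objections is ours.

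\begin{definition}[Causal Preservation]
A network is \emph{unconfounded} if $P(\bD\mid\bS=\bt)=P(\bD\mid do(\bS=\bt))$ for almost every $\bt$. Here $do(\bS=\bt)$ deletes the factor of $\bS$ from the joint law and substitutes $\bt$ in the other factors. A network is \emph{leak-free} if $\bD$ and $\bS$ are independent given all the remaining variables.
\end{definition}

\begin{theorem}[Architectural Optimality]
\label{thm:arch}
Every network \eqref{eq:model} is unconfounded and leak-free. For $m\ge2$, neither alternative graph guarantees both properties.
\end{theorem}

\begin{proof}
In \eqref{eq:model}, conditioning on $\bS$ and intervening on it both delete the factor $P(\bS)$. The law of $\bD$ given $(\bS,\bX)$ is $P(\bD\mid\bX)$, which does not involve $\bS$. This proves both properties.

For the alternatives, let $D_2=1-D_1$ and let any further outputs be zero. In the junction structure, take independent fair bits $A,B$, let $S=A$ with probability $3/4$ and $S=1-A$ otherwise, and put $D_1=\mathbf 1\{S=A\}$. Then $P(D_1=1\mid S=1)=3/4$, whereas $P(D_1=1\mid do(S=1))=1/2$. In the common cause structure, take independent fair bits $S,A,B$ and put $D_1=S$. Then $D_1$ and $S$ are dependent given $(A,B)$.
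\end{proof}

The ranking depends on this criterion. The common cause structure is always unconfounded, because $s$ has no parents, so it loses only on leakage.

\section{Theoretical Verification}
\label{sec:verification}

In this section we check that our reading of the definition does not weaken Theorem \ref{thm:main}, and we mark the limits of its conclusion.

\subsection{Consistency with the Original Definition}
\label{sec:readings}

Part (a) and the formula $V_j=\sup g_j$ use no definition of a deconfounder. By the equivalence in (b), \emph{any} hypothesis that makes $x_l$ the unique best node implies Definition \ref{def:dec}. Two other readings of the original inequality can also be checked directly.

\begin{enumerate}
\item \textbf{Comparison at equal arguments.} Suppose that the nodes share a state space and $g_l(a)>g_j(a)$ for all $a$ and all $j\neq l$. Then (b) gives $V_l\ge V_j$, strictly whenever $g_j$ attains its supremum. So $x_l$ is optimal under this reading too.
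\item \textbf{Comparison of random variables.} Suppose that $g_l(X_l)>g_j(X_j)$ almost surely given $\bS=\bt$. By \eqref{eq:average}, the two sides have the same mean, which is a contradiction. No network with $m\ge2$ satisfies this reading, so under it the optimality assertion holds vacuously.
\end{enumerate}

\subsection{A Two-Label Example}
\label{sec:example}

Take a single input, $m=2$, $l=1$ and $D_2=1-D_1$. Let $X_1,X_2$ be independent bits with $P(X_1=1)=1/4$ and $P(X_2=1)=3/4$, and set
\[
f(0,0)=\tfrac14,\qquad f(1,0)=0,\qquad f(0,1)=\tfrac12,\qquad f(1,1)=1.
\]
Then
\[
\bigl(g_1(0),g_1(1)\bigr)=\bigl(\tfrac7{16},\tfrac{12}{16}\bigr),\qquad
\bigl(g_2(0),g_2(1)\bigr)=\bigl(\tfrac3{16},\tfrac{10}{16}\bigr),\qquad
P(D_1=1)=\tfrac{33}{64}.
\]
Label 1 is the unique prediction, and $x_1$ is its deconfounder. Replacing each $g_j$ by $1-g_j$ shows that $x_2$ is the deconfounder of label 2. Both statements hold under Definition \ref{def:dec} and under comparison at equal arguments. In particular, Definition \ref{def:dec} is not vacuous.

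\subsection{Limitations}

\begin{enumerate}
\item \textbf{One node is optimized.} As in the original display, the other distributions stay fixed. The deconfounder need not reach the optimum over all nodes jointly. In the example $V_1=3/4$, while setting both nodes to 1 gives probability 1.
\item \textbf{Existence is an assumption.} The existence of a deconfounder is Axiom 1 of \cite{amin}. It does not follow from the graph, since all nodes tie when $f$ is constant.
\item \textbf{Scope.} We make no claim about the other results of \cite{amin}, including those relating AP-Calculus to do-calculus.
\end{enumerate}

\section{Comparative Analysis with Existing Proofs}
\label{sec:comparison}

Table \ref{tab:comparison} sets our proof beside the detailed argument in Appendix B of \cite{amin}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Original argument} & \textbf{This paper}\\
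\midrule
Marginalization & Used & Used\\
Integration over $X_l$ & First & Last\\
Function to maximize & One per state of the other nodes & The single function $g_l$\\
Common maximizer for those states & Assumed & Not needed\\
Redesign of the other nodes & Described informally & Not needed\\
Optimal value and converse & Not obtained & Obtained\\
\bottomrule
\end{tabular}
\caption{Steps in the two arguments for Deconfounder Optimality.}
\label{tab:comparison}
\end{table}

The identity (a) is plain marginalization in both treatments, and there we gain only the observation that nothing else is required. The simplification lies in the optimality assertion. Both versions of the original argument ask $X_l$ to be maximizing at every configuration of the other nodes. In Section \ref{sec:example}, the best value of $X_1$ is 0 when $X_2=0$ and is 1 when $X_2=1$, so no kernel $P(X_1\mid\bS)$ can meet that demand. Averaging over the other nodes first makes this step unnecessary, and the redesign step disappears with it.

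\section{Conclusion}
\label{sec:conclusion}

Deconfounder Optimality follows from the single equation \eqref{eq:average}. That equation shows that:
\begin{itemize}
\item the identity of the theorem holds in every network of the given shape;
\item the best label probability reachable through $x_j$ is $\sup_a P(D_l=1\mid X_j=a,\bS=\bt)$;
\item $x_l$ is the unique best node to optimize exactly when it is the deconfounder in the sense of Definition \ref{def:dec}.
\end{itemize}
A natural next question is which node is best when the kernels are restricted to a parametric family that excludes point masses.

\end{document}
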